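\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}

\title{The optimal non-fiduciary market maker in the continuous-time Kyle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous-time Kyle model with a monopolist market maker who commits to a pricing rule. The rule may depend on the whole history of orders, provided its price impact is bounded and its drift has linear growth. The insider observes the order flow and may use any absolutely continuous strategy, subject to integrability. For any number of assets with square-integrable values, we find the supremum of the market maker's expected profit under two forms of regulation. Under a cap on price impact it is given by a Wasserstein projection in the convex order. Under a bound on expected realized variance it is given by classical optimal transport. In both cases we construct rules that approach the supremum whichever optimal strategy the insider selects. With one normally distributed asset, the market maker can earn more than the insider if and only if he is allowed more than twice the competitive volatility. If his price impact is deterministic, he never can.
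\end{abstract}

\section{Introduction}

In the model of Kyle (1985) an insider hides her orders among those of noise traders, and market makers clear the market at the conditional expected value of the asset. The market makers break even by assumption, so whatever the noise traders lose goes to the insider.

Aase and \O ksendal (2019), following the one-period analysis of Aase and Gjesdal (2016), ask what happens when the market maker is not a fiduciary. Their market maker adds a fee $\kappa(T-t)y_t$ to the fair value, where $y_t$ is the cumulative order flow, and a regulator restrains him by limiting volatility. Their insider trades at a deterministic multiple of the pricing error. They find numerically that a modest fee lets the market maker earn more than the insider.

In that model the form of the fee and the form of the insider's strategy are both prescribed. The underlying questions therefore remain. How much can a regulated market maker earn if he designs the pricing rule himself, and the insider responds freely? What rule should he use? How much volatility does he need in order to overtake the insider?

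We answer these questions for any number of assets and any law $\nu$ of their values with finite variance. The market maker commits to a rule $dp_t=a_t\,dt+\lambda_t\,dy_t$ with path-dependent coefficients. We require that the price impact $\lambda$ is bounded and that $a$ has linear growth. The insider sees the order flow and trades at any rate she likes, subject to integrability. Noise trades are Brownian and do not respond to prices.

Let $\sigma_v^2$ and $\sigma_z^2$ be the variances of the asset value and of the total noise order $z_T$, and let $\nu$ be centered. Our main result, Theorem~\ref{T:cap}, says that if the price impact is capped at $\Lambda$, then the supremum of the market maker's expected profit is
\begin{equation}\label{E:main}
V_\Lambda=\frac{\Lambda^2\sigma_z^2-\sigma_v^2}{2\Lambda}
+\frac1{2\Lambda}\,\inf_{\nu'\le_c\nu}W_2^2\big(\mathrm{Law}(\Lambda z_T),\nu'\big).
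\end{equation}
Here $W_2$ is the Wasserstein distance and $\le_c$ is the convex order. The first term is the most that can be earned with a deterministic price impact. The second term is thus the exact value of letting liquidity depend on the history of orders. Theorem~\ref{T:audit} treats a regulator who only requires the expected realized variance to be at most $\varsigma^2$. The supremum is then $\varsigma\sigma_z$ minus the insider's profit in the competitive market.

The difficulty for the market maker is that the insider can compete with him in supplying liquidity. If the price impact is deterministic, she secures more than half of the noise traders' losses, by quickly reversing their trades and using her information at the end. So the ranking of profits found by Aase and \O ksendal is reversed for such rules once the restriction on the insider is lifted. To do better, the market maker charges a fee that decays rapidly, and withdraws it if the order flow shows that someone is trading against it. We design the rule so that no optimal strategy of the insider triggers the withdrawal. With one normal asset he can then overtake her precisely when he is allowed more than twice Kyle's volatility. If the information concerns a sufficiently rare event, he can do so with no excess expected realized variance at all.

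There is a considerable literature on market makers with market power. Glosten (1989) studies a monopolist specialist facing a single trade, and Lehalle, Neuman and Shlomov (2021) add profit incentives to the one-period Kyle model. Bondarenko (2001) and Kim, Choi and Lim (2026) find linear equilibria of dynamic Gaussian models with several competing market makers. Cartea, Mathieu and S\'anchez-Betancourt (2026) solve a leader-follower problem for a monopolist who chooses among linear quotes around an exogenous price. General pricing rules for competitive market makers are examined by \c Cetin and Danilova (2018) and Corcuera and Di Nunno (2020). To our knowledge the monopolist's problem over path-dependent rules has not been solved before in the dynamic Kyle model, even for one normal asset.

Our method builds on Back (1992), from whom we take Brownian bridge strategies and harmonic pricing rules, and on Back, Cocquemas, Ekren and Lioui (2021), who express the competitive equilibrium and its profits through optimal transport. The maximal covariance with a normal variable appears earlier as the limiting value of a zero-sum market game in De Meyer (2010). For the projection in \eqref{E:main} we rely on Gozlan and Juillet (2020); see also Alfonsi, Corbetta and Jourdain (2020) and Backhoff-Veraguas, Beiglb\"ock and Pammer (2019). The same projection arises in robust hedging in Bayraktar, Deng, Huang and Norgilas (2026). The cap resembles the gamma constraint of Soner and Touzi (2000). Our fee has an exponentially decaying impact, as in Obizhaeva and Wang (2013), and is policed in the spirit of the review strategies of Radner (1985). That the quadratic variation of an integrand can be altered with little effect on its stochastic integral is familiar from Bank and Baum (2004).

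The paper proceeds as follows. Section 2 describes the model and Section 3 collects some basic facts. Sections 4, 5 and 6 treat the insider, the market maker and the regulator. Section 7 contains illustrations, Section 8 lists open questions, and Section 9 concludes. The two longer proofs are in appendices.

\section{The Model}

There are $d\ge1$ risky assets, traded on $[0,T]$, and the interest rate is zero. The vector $\tv$ of asset values is known to the insider at time $0$ and is announced at time $T$. Its law is $\nu$. We measure values and prices from the prior mean, so that $E\tv=0$, and we assume $0<\sigma_v^2:=E|\tv|^2<\infty$.

The cumulative noise orders are $z_t=\sigma B_t$, where $B$ is a standard Brownian motion in $\R^d$ and $\Sigma=\sigma\sigma^\top$ is positive definite. Put $\sigma_z^2=E|z_T|^2=T\tr\Sigma$, and let $\W$ be the law of $z$. We write $X_t^*=\sup_{s\le t}|X_s|$, $\|\cdot\|_2$ for the $L^2$ norm, and $\|\cdot\|$ for the operator norm of a matrix.

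A \emph{strategy} consists of a filtered probability space with an $(\F_t)$-Brownian motion $B$, an $\F_0$-measurable $\tv$ with law $\nu$, and a progressively measurable trading rate $\theta$ such that
\begin{equation}\label{E:adm}
\int_0^t|\theta_s|^2ds<\infty\ \text{ a.s. for }t<T,\qquad E\Big(\int_0^T|\theta_t|\,dt\Big)^2<\infty .
\end{equation}
Thus $\tv$ is independent of $z$, and the insider may randomize. The total order flow and the fair value are
\[
y_t=\int_0^t\theta_s\,ds+z_t,\qquad m_t=E[\tv\,|\,\F_t^y].
\]

A \emph{pricing rule} consists of $p_0\in\R^d$ and progressively measurable functionals $a$ and $\lambda$ of a continuous path, with values in $\R^d$ and $\R^{d\times d}$. We require that $\lambda$ is bounded, and that under every strategy the price
\begin{equation}\label{E:price}
p_t=p_0+\int_0^ta_s(y)\,ds+\int_0^t\lambda_s(y)\,dy_s
\end{equation}
is well defined and satisfies
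\begin{equation}\label{E:growth}
|a_t(y)|\le C(1+y_t^*+p_t^*).
\end{equation}
The constant $C$ depends only on the rule and may be arbitrarily large. The rule is \emph{$\Lambda$-capped} if $\|\lambda_t\|\le\Lambda$ at all times and on all paths. For one asset this says that the volatility of the price can never exceed $\Lambda|\sigma|$. We do not assume that $p_T=\tv$.

All agents are risk neutral. The market maker announces a rule and is bound by it. The insider then maximizes
\[
J^I=E\int_0^T(\tv-p_t)\cdot\theta_t\,dt .
\]
Let $I(p)$ be the supremum of $J^I$ over all strategies. By an \emph{equilibrium} we mean a rule together with a strategy that attains $I(p)$. The market maker seeks the equilibrium, among those the regulator permits, in which his own expected profit $J^M$ is largest. We call an equilibrium \emph{$\varepsilon$-fair} if $E|p_t-m_t|\le\varepsilon$ for all $t\le T-\varepsilon$.

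\section{Some basic analysis}

\subsection{The profits of the three parties}

By \eqref{E:price}, \eqref{E:growth}, Gronwall's lemma and Doob's inequality, for $s\le r\le T$,
\begin{equation}\label{E:apriori}
\|y_r^*+p_r^*\|_2\le C\Big(1+\|y_s^*+p_s^*\|_2+\Big\|\int_s^r|\theta_t|\,dt\Big\|_2\Big),
\end{equation}
with a constant independent of the strategy. Hence $J^I$ is finite and $\int p\cdot dz$ is a martingale, so that
\begin{equation}\label{E:JI}
J^I=E\Big[\tv\cdot y_T-\int_0^Tp_t\cdot dy_t\Big].
\end{equation}
The noise traders gain $\int_0^Tz_t\cdot dp_t+z_T\cdot(\tv-p_T)$. Integration by parts shows that their expected loss is
\begin{equation}\label{E:L}
L=E\int_0^T\tr(\lambda_t\Sigma)\,dt .
\end{equation}
The market maker takes the other side of all trades, and therefore
\begin{equation}\label{E:JM}
J^M=L-J^I .
\end{equation}
For a $\Lambda$-capped rule, $L\le\Lambda\sigma_z^2$.

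\subsection{A transport problem}

Recall that $\nu'\le_c\nu$ means $\int f\,d\nu'\le\int f\,d\nu$ for all convex $f$. For a convex function $\varphi$, we write $\varphi^*$ for its Legendre transform. We use the following result (Gozlan and Juillet (2020), Proposition 1.1 and Theorem 1.2).

\medskip
\emph{Let $\mu,\nu$ be laws on $\R^d$ with finite second moments. The infimum $\Delta=\inf_{\nu'\le_c\nu}W_2(\mu,\nu')$ is attained, and $\Delta^2$ is the minimum of $E|E[Y|X]-X|^2$ over couplings $X\sim\mu$, $Y\sim\nu$. There is a convex function $\varphi$ with $1$-Lipschitz gradient such that every minimizing coupling satisfies $E[Y|X]=\nabla\varphi(X)$, the variable $\varphi^*(Y)$ is integrable, and}
\[
\Delta^2=E\big[|X|^2-2\varphi(X)\big]+E\big[|Y|^2-2\varphi^*(Y)\big].
\]

For $\Lambda>0$ let $\Delta_\Lambda$ be this distance when $\mu=\mathrm{Law}(\Lambda z_T)$. Define
\begin{equation}\label{E:ILambda}
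I_\Lambda=\frac{\Lambda^2\sigma_z^2+\sigma_v^2-\Delta_\Lambda^2}{2\Lambda},\qquad I_\infty=\max E[\tv\cdot\zeta],
\end{equation}
where the maximum is over couplings of $\tv\sim\nu$ and $\zeta\sim\mathrm{Law}(z_T)$. Then \eqref{E:main} reads $V_\Lambda=\Lambda\sigma_z^2-I_\Lambda$. The number $I_\infty$ is the insider's profit in the competitive equilibrium (Back et al. (2021), equation (3.11)).

\begin{lemma}\label{L:transport}
There are a convex function $\phi_\Lambda$ with $\Lambda$-Lipschitz gradient and a coupling $(\tv,\zeta)$ with $E[\tv|\zeta]=\nabla\phi_\Lambda(\zeta)$ such that
\begin{equation}\label{E:dual}
I_\Lambda=E\phi_\Lambda(\zeta)+E\phi_\Lambda^*(\tv)
=E[\tv\cdot\zeta]+\frac1{2\Lambda}E|\tv-\nabla\phi_\Lambda(\zeta)|^2 .
\end{equation}
Moreover, $I_\infty\le I_\Lambda\le I_\infty+\sigma_v^2/(2\Lambda)$.
\end{lemma}

\noindent\underline{Proof:} Take $\phi_\Lambda(x)=\varphi(\Lambda x)/\Lambda$, and $(\tv,\zeta)=(Y,X/\Lambda)$ for a minimizing coupling. Since $\phi_\Lambda^*=\varphi^*/\Lambda$, the first equality follows. For an arbitrary coupling, with $\bar v=E[\tv|\zeta]$,
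\[
E[\tv\cdot\zeta]+\frac1{2\Lambda}E|\tv-\bar v|^2=\frac{\Lambda^2\sigma_z^2+\sigma_v^2-E|\bar v-\Lambda\zeta|^2}{2\Lambda}.
\]
So $I_\Lambda$ is the maximum of the left side, and our coupling attains it. As $0\le E|\tv-\bar v|^2\le\sigma_v^2$, the remaining claims follow. $\square$

\subsection{Trading without being noticed}

Let the pair $(\tv,\zeta)$ of Lemma~\ref{L:transport} be $\F_0$-measurable, and consider the bridge
\begin{equation}\label{E:bridge}
db_t=\theta^0_t\,dt+dz_t,\qquad \theta_t^0=\frac{\zeta-b_t}{T-t},\qquad b_0=0 .
\end{equation}
Then $b_T=\zeta$. Since $\zeta$ has the law of $z_T$, the process $b$ has law $\W$. Put
\[
H_\Lambda(t,x)=E\,\nabla\phi_\Lambda(x+z_T-z_t).
\]
Since $b$ is a function of $(\zeta,z)$ and $E[\tv|\zeta,z]=\nabla\phi_\Lambda(b_T)$, we have
\begin{equation}\label{E:bfacts}
E[\tv|\F_t^b]=H_\Lambda(t,b_t),\qquad E[\theta_t^0|\F_t^b]=0,\qquad E|\theta_t^0|^2=\frac{\tr\Sigma}{T-t}.
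\end{equation}
More generally, a bridge started at a time $s<T$, with square-integrable $\F_s$-measurable initial point and target, has $\|\theta_t\|_2=O((T-t)^{-1/2})$. By Minkowski's inequality such a rate satisfies \eqref{E:adm}.

\subsection{Block trades}

The cap limits the cost of buying a block $h$ in a short time.

\begin{lemma}\label{L:block}
Fix a $\Lambda$-capped rule. Suppose $\theta_t=h/\delta+\theta_t'$ on $(s,s+\delta]$, where $h$ is $\F_s$-measurable. Suppose that $h$, $y_s^*+p_s^*$ and $\delta^{-1/2}\int_s^{s+\delta}|\theta_t'|\,dt$ have $L^2$ norms at most $M$. Then
\[
E\int_s^{s+\delta}(\tv-p_t)\cdot\frac h\delta\,dt\ \ge\ E\Big[(\tv-p_s)\cdot h-\frac\Lambda2|h|^2\Big]-C_M\sqrt\delta ,
\]
where $C_M$ does not depend on $s$, $\delta$ or the strategy.
\end{lemma}

\noindent\underline{Proof:} On the interval, $p_t=p_s+\delta^{-1}\int_s^t\lambda_uh\,du+e_t$, where
\[
e_t=\int_s^t(a_u+\lambda_u\theta'_u)\,du+\int_s^t\lambda_u\,dz_u .
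\]
By \eqref{E:growth} and \eqref{E:apriori}, $\|e_t\|_2\le C_M'\sqrt\delta$. Now use $h\cdot\lambda_uh\le\Lambda|h|^2$ and integrate in $t$. $\square$

\section{The insider's problem}

Against a general rule the insider need not have an optimal strategy. What we need is the profit she can be sure of. Write $p_t(z)$ for the price that a rule produces when $\theta=0$.

\begin{theorem}\label{T:insider}
Every $\Lambda$-capped rule satisfies
\begin{equation}\label{E:lower}
I(p)\ \ge\ I_\Lambda+\frac1{2\Lambda}\sup_{s<T}E\big|p_s(z)-H_\Lambda(s,z_s)\big|^2 .
\end{equation}
If in addition $\lambda_t$ is deterministic, then
\begin{equation}\label{E:half}
I(p)\ \ge\ \frac12\int_0^T\tr(\lambda_t\Sigma)\,dt+\frac{\sigma_v^2}{2\Lambda}.
\end{equation}
\end{theorem}

\noindent\underline{Proof:} See Appendix 1.
\medskip

The bound \eqref{E:lower} comes from three trades. The insider follows the bridge \eqref{E:bridge}, which earns $E[\tv\cdot\zeta]$ against any rule. Just before $T$ she uses her remaining information in a block, to which the capped price cannot react fast enough. These are the two terms on the right of \eqref{E:dual}. If the price is away from the fair value at time $s$, she exploits this with another block.

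For \eqref{E:half} she ignores her information until the end, and meanwhile takes the other side of the noise trades.

\section{The market maker's problem}

\subsection{Deterministic price impact}

For the linear rule $p_t=\Lambda y_t$, It\^o's formula and \eqref{E:JI} give
\[
J^I=\frac{\Lambda^2\sigma_z^2+\sigma_v^2-E|\tv-p_T|^2}{2\Lambda}.
\]
A strategy is therefore optimal exactly when $p_T=\tv$, which a bridge to $\tv/\Lambda$ achieves. In any such equilibrium
\begin{equation}\label{E:linear}
J^I=\frac{\Lambda^2\sigma_z^2+\sigma_v^2}{2\Lambda},\qquad J^M=\frac{\Lambda^2\sigma_z^2-\sigma_v^2}{2\Lambda}.
\end{equation}

\begin{corollary}\label{C:det}
In every equilibrium whose rule is $\Lambda$-capped and has deterministic $\lambda_t$, we have $J^I-J^M\ge\sigma_v^2/\Lambda$. Among these equilibria, $J^M$ is maximized by the linear rule.
\end{corollary}

\noindent\underline{Proof:} By \eqref{E:half}, $J^I\ge L/2+\sigma_v^2/(2\Lambda)$. Hence $J^M\le L/2-\sigma_v^2/(2\Lambda)$, and $L\le\Lambda\sigma_z^2$. $\square$
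\medskip

This covers every rule that adds a smooth deterministic multiple of $y_t$ to a linear filter with bounded deterministic coefficients.

\subsection{General pricing rules}

We come to the main result.

\begin{theorem}\label{T:cap}
Let $\Lambda>0$. The supremum of $J^M$ over equilibria with $\Lambda$-capped rules is
\[
V_\Lambda=\frac{\Lambda^2\sigma_z^2-\sigma_v^2+\Delta_\Lambda^2}{2\Lambda}.
\]
More precisely:

(i) Every such equilibrium satisfies
\[
J^M\le V_\Lambda-\frac1{2\Lambda}\sup_{s<T}E|p_s(z)-H_\Lambda(s,z_s)|^2 .
\]

(ii) For every $\varepsilon>0$ there is a $\Lambda$-capped rule against which the insider has optimal strategies, and all of them give $J^M\ge V_\Lambda-\varepsilon$ and $J^I\le I_\Lambda+\varepsilon$. At least one of these equilibria is $\varepsilon$-fair.

(iii) The supremum is attained if and only if $\mathrm{Law}(\Lambda z_T)\le_c\nu$. In that case the linear rule attains it.
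\end{theorem}

The market maker has two aims. To collect the most from the noise traders he needs $\lambda_t=\Lambda\,\Id$. To hold the insider to $I_\Lambda$ he must quote $H_\Lambda(t,y_t)$, whose price impact is in general smaller. The next proposition shows that the two aims can almost be reconciled. It also lets the impact in equilibrium lie below the cap, which we use in Section 6.

\begin{proposition}\label{P:rule}
Let $0<\Lambda\le K$ and $0<\alpha\le1/2$. There is a $K$-capped rule, with $\lambda_t$ symmetric and positive semidefinite, such that:

(a) the insider has an optimal strategy, and $I(p)\le I_K+C\alpha$;

(b) under every optimal strategy, $\lambda_t=\Lambda\,\Id$ for all $t\le(1-\alpha)T$, a.s.;

(c) under some optimal strategy, $E|p_t-m_t|\le C\sqrt\alpha$ for all $t\le(1-\alpha)T$.

\noindent The constant $C$ depends only on $\nu$, $\Sigma$, $T$ and $K$.
\end{proposition}

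\noindent\underline{Proof:} See Appendix 2.
\medskip

In equilibrium, and until shortly before $T$, the rule quotes approximately
\[
H_K(t,\bar y_t)+\Lambda\,(y_t-\bar y_t),
\]
where $\bar y$ is a moving average of $y$ with a short memory. Each order moves the price by $\Lambda$ times its size, but the excess over the informational impact soon fades. The market maker keeps an account of what the order flow has gained from this fee. If the account reaches a small threshold, he withdraws the fee. If the account stays in order, he offers a small rebate at the end, delivered through the price. The rebate makes it strictly better for the insider to leave the fee in place.

\medskip
\noindent\underline{Proof of Theorem~\ref{T:cap}:} Part (i) follows from \eqref{E:JM}, \eqref{E:lower} and $L\le\Lambda\sigma_z^2$. For (ii), apply Proposition~\ref{P:rule} with $K=\Lambda$ and $\alpha$ small. Every optimal strategy then has $L\ge(1-\alpha)\Lambda\sigma_z^2$.

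For (iii), note that $\mathrm{Law}(\Lambda z_T)\le_c\nu$ is equivalent to $\Delta_\Lambda=0$. If this holds, \eqref{E:linear} gives $J^M=V_\Lambda$.

Conversely, suppose an equilibrium has $J^M=V_\Lambda$. By \eqref{E:lower}, $L=\Lambda\sigma_z^2$ and $p_t(z)=H_\Lambda(t,z_t)$ for $t<T$. Comparing martingale parts, $\lambda_t(z)=\nabla H_\Lambda(t,z_t)$ almost everywhere. By \eqref{E:adm}, the law of $y$ on $[0,t]$ is absolutely continuous with respect to $\W$ for $t<T$ (Liptser and Shiryaev (2001), Theorem 7.4). So the same identity holds along $y$. Now
\[
\nabla H_\Lambda(t,x)=E\,\nabla^2\phi_\Lambda(x+z_T-z_t),\qquad 0\le\nabla^2\phi_\Lambda\le\Lambda\,\Id\ \text{ a.e.}
\]
Hence $L=\Lambda\sigma_z^2$ forces $\nabla H_\Lambda(t,x)=\Lambda\,\Id$ for some $t<T$ and some $x$, and then $\nabla^2\phi_\Lambda=\Lambda\,\Id$ almost everywhere. Since $E\nabla\phi_\Lambda(\zeta)=0$, we get $E[\tv|\zeta]=\Lambda\zeta$. Thus $\Delta_\Lambda=0$. $\square$

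\section{The regulator's problem}

A cap restricts the rule on all paths, including those that never occur. A regulator who sees only prices may instead monitor the realized variance
\[
[p]_T=\int_0^T\tr(\lambda_t\Sigma\lambda_t^\top)\,dt .
\]
The next theorem gives the exact trade-off between its expectation and the market maker's profit.

\begin{theorem}\label{T:audit}
Every equilibrium satisfies $J^I\ge I_\infty$ and
\begin{equation}\label{E:frontier}
J^M\le\sigma_z\sqrt{E[p]_T}-I_\infty .
\end{equation}
Conversely, for all $\varsigma,\varepsilon>0$ there is a rule against which the insider has optimal strategies, and all of them give
\[
E[p]_T\le\varsigma^2,\qquad J^M\ge\varsigma\sigma_z-I_\infty-\varepsilon,\qquad J^I\le I_\infty+\varepsilon .
\]
At least one of these equilibria is $\varepsilon$-fair.
\end{theorem}

\noindent\underline{Proof:} Every rule is $K$-capped for some $K$. Theorem~\ref{T:insider} and Lemma~\ref{L:transport} give $J^I\ge I_K\ge I_\infty$. The Cauchy--Schwarz inequality in \eqref{E:L} gives $L\le\sigma_z\sqrt{E[p]_T}$, and \eqref{E:frontier} follows.

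For the converse, choose $\Lambda>0$ with $\varsigma\sigma_z-\varepsilon/3<\Lambda\sigma_z^2<\varsigma\sigma_z$. Then choose $K\ge\Lambda$ with $\sigma_v^2/(2K)\le\varepsilon/3$. Against the rule of Proposition~\ref{P:rule}, every optimal strategy has
\[
E[p]_T\le(\Lambda^2+\alpha K^2)\sigma_z^2,\qquad L\ge(1-\alpha)\Lambda\sigma_z^2,\qquad J^I\le I_\infty+\frac\varepsilon3+C\alpha .
\]
It remains to take $\alpha$ small. $\square$
\medskip

The cap $\Lambda$ implies the variance bound with $\varsigma=\Lambda\sigma_z$. Replacing the cap by this bound is worth $I_\Lambda-I_\infty$ to the market maker, who can then deter block trades by threatening a large price impact.

Aase and \O ksendal's regulator monitors a third quantity. For one normal asset it is
\[
rv(t)=\Big(\frac{E(\tv-p_t)^2}{\sigma_v^2(1-t/T)}\Big)^{1/2},
\]
the pricing error relative to that in Kyle's equilibrium. Once the rule can be chosen freely, a bound on $rv$ does not bound the market maker's profit. To see this, take $p_t=\Lambda y_t$ and
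\[
\theta_t=\beta_t(\tv-p_t),\qquad\beta_t=\frac{\Lambda^2\sigma_z^2+\sigma_v^2}{2\Lambda\sigma_v^2\,(T-t)} .
\]
Then $S_t=E(\tv-p_t)^2$ solves $S_t'=-2\Lambda\beta_tS_t+\Lambda^2\sigma^2$, so $S_t=\sigma_v^2(1-t/T)$. It follows that $\theta$ satisfies \eqref{E:adm} and that $p_T=\tv$, so this is an equilibrium. It has $rv\equiv1$ for every $\Lambda$, while $J^M\to\infty$ as $\Lambda\to\infty$ by \eqref{E:linear}.

\section{Illustrations of the results}

\subsection{When can the market maker earn more than the insider?}

Since $J^M-J^I=L-2J^I$, Theorems~\ref{T:insider}--\ref{T:audit} give the following answer.

\begin{corollary}\label{C:dominate}
An equilibrium with $J^M>J^I$ and a $\Lambda$-capped rule exists if and only if $\Lambda\sigma_z^2>2I_\Lambda$. An equilibrium with $J^M>J^I$ and $E[p]_T\le\varsigma^2$ exists if and only if $\varsigma\sigma_z>2I_\infty$.
\end{corollary}

In the rest of this section $d=1$, and $\lambda^0=\sigma_v/\sigma_z$ is Kyle's lambda.

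\subsection{A normal asset}

Let $\tv$ be normal. A law below $\nu$ in the convex order has standard deviation at most $\sigma_v$, so $\Delta_\Lambda\ge(\Lambda\sigma_z-\sigma_v)^+$. A normal law gives equality. Hence, for $\Lambda\ge\lambda^0$,
\[
I_\Lambda=I_\infty=\sigma_v\sigma_z,\qquad V_\Lambda=(\Lambda-\lambda^0)\,\sigma_z^2 .
\]
In the limit the insider keeps her competitive profit, and the market maker takes the whole increase in the noise traders' losses. For $\Lambda<\lambda^0$ we have $V_\Lambda<0$. The conditions in Corollary~\ref{C:dominate} become $\Lambda>2\lambda^0$ and $\varsigma>2\sigma_v$. Both say that volatility must be more than doubled.

\subsection{Assets with two values}

If $\tv=\pm1$ with equal probabilities, the laws below $\nu$ are the centered laws on $[-1,1]$. The projection truncates $\Lambda z_T$ at $\pm1$, and
\[
V_\Lambda=\frac{\Lambda^2\sigma_z^2-1+E\big[((\Lambda|z_T|-1)^+)^2\big]}{2\Lambda}.
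\]

For a general law write $I_\infty=\rho\,\sigma_v\sigma_z$. Here $\rho$ is the largest possible correlation between $\tv$ and a normal variable, and $\rho<1$ unless $\tv$ is normal. The competitive price is a martingale from $0$ to $\tv$, so its expected realized variance is $\sigma_v^2$. A market maker held to this same level can earn almost $(1-\rho)\sigma_v\sigma_z$, by Theorem~\ref{T:audit}. He can overtake the insider if and only if $\rho<1/2$.

For example, suppose the insider knows whether an event of probability $\pi$, such as a takeover, will occur. With $\Phi$ the standard normal distribution function,
\[
\rho=\frac{\Phi'(\Phi^{-1}(\pi))}{\sqrt{\pi(1-\pi)}} .
\]
This is about $0.47$ for $\pi=0.05$, and it tends to zero with $\pi$.

\subsection{The fee of Aase and \O ksendal}

Let $\tv$ be normal, and let $k_t=\kappa(T-t)$ with $0\le\kappa T<\sqrt3\,\lambda^0$. There is an explicit equilibrium in which $p_t=m_t+k_ty_t$. Put
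\[
\Lambda=\frac{\kappa T}2+\sqrt{(\lambda^0)^2-\frac{\kappa^2T^2}{12}},\qquad \ell_t=\Lambda-k_t>0,\qquad\gamma_t=\sigma^2\int_t^T\ell_s^2\,ds ,
\]
so that $\gamma_0=\sigma_v^2$. Take $p_t=\Lambda y_t$ and
\[
\theta_t=\frac{\sigma^2\ell_t}{\gamma_t}(\tv-\ell_ty_t)-\frac{\kappa}{\ell_t}\,y_t .
\]
Then
\[
d(\ell_ty_t)=\frac{\sigma^2\ell_t^2}{\gamma_t}(\tv-\ell_ty_t)\,dt+\ell_t\,dz_t .
\]
In the clock $\gamma_0-\gamma_t$ this is a Brownian bridge to $\tv\sim N(0,\gamma_0)$, hence a Brownian motion in its own filtration. Therefore $m_t=\ell_ty_t$, the rate $\theta$ satisfies \eqref{E:adm}, and $p_T=\tv$. So $\theta$ is optimal and the profits are given by \eqref{E:linear}.

Aase and \O ksendal use $\sigma=0.2$, $\sigma_v=0.3$ and $T=10$, and in their model the market maker is ahead at $\kappa=0.07$. For these values the equilibrium above has $\Lambda\approx0.779$, $J^I\approx0.214$ and $J^M\approx0.098$. The insider's competitive profit is about $0.190$, so she gains from the fee.

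\section{Suggestions for further research}

Our rules rely on commitment, since withdrawing the fee is costly for the market maker. We do not know how much of $\Delta_\Lambda^2/(2\Lambda)$ he can keep without it. They also rely on there being a single strategic trader, as several would compete for the rebate. Other natural extensions are a privately informed market maker, price-sensitive noise traders, and insider strategies with a martingale part. Finally, one would like to know whether $V_\Lambda$ is the limit of the corresponding values for discrete auctions.

\section{Conclusions}

We have determined the value of a committed monopolist market maker in the continuous-time Kyle model of Section 2, under a cap on price impact and under a bound on expected realized variance. In each case he can collect almost the largest loss that the regulation lets him impose on the noise traders. What he must leave to the insider is the value of a transport problem. He can do this at prices close to the fair value, so his market power shows in the realized variance but need not show in the level of the price. To earn more than the insider he must make liquidity depend on the history of orders, and with one normal asset he must also more than double the volatility.

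\section{Appendix 1.\\ Proof of Theorem 1.}

Throughout, $r=T-\delta$ with $\delta>0$ small.

\medskip
\noindent\emph{Proof of \eqref{E:lower}.} Fix $s<T$ and let $s+\delta\le r$. With $b$ and $\theta^0$ as in \eqref{E:bridge}, define
\[
\theta_t=\theta_t^0\,1_{[0,r]}(t)+\frac h\delta\,1_{(s,s+\delta]}(t)+\frac{h'}\delta\,1_{(r,T]}(t),
\]
where
\[
h=\frac{H_\Lambda(s,b_s)-p_s}\Lambda,\qquad h'=\frac{\tv-p_r}\Lambda .
\]
Each block is determined by the trading that precedes it. By \eqref{E:bfacts}, the integral of $|\theta^0|$ over an interval of length $u$ has $L^2$ norm at most $2\sqrt{u\tr\Sigma}$. Applying \eqref{E:apriori} on $[0,s]$ and then on $[0,r]$, we see that $h$, $y_r^*+p_r^*$ and $h'$ are bounded in $L^2$ uniformly in $\delta$. So $\theta$ is a strategy, and Lemma~\ref{L:block} applies to both blocks with $M$ independent of $\delta$.

On $[0,s]$ we have $y=b$. A stochastic integral is unchanged when the filtration is reduced to one to which the integrand and the integrator are adapted. Hence $p$ is $\F^b$-adapted on $[0,s]$, and $(b_s,p_s)$ has the law of $(z_s,p_s(z))$. It follows that $h$ is $\F_s^b$-measurable, and then that $y$ and $p$ are $\F^b$-adapted on all of $[0,r]$.

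We evaluate the three parts of $J^I$. Since $E[\theta_t^0|\F_t^b]=0$,
\[
E\int_0^r(\tv-p_t)\cdot\theta_t^0\,dt=E[\tv\cdot(b_r-z_r)]=E[\tv\cdot b_r],
\]
which tends to $E[\tv\cdot\zeta]$ as $\delta\to0$. Since $E[\tv|\F_s^b]=H_\Lambda(s,b_s)$, the first block contributes at least
\[
\frac1{2\Lambda}E|H_\Lambda(s,z_s)-p_s(z)|^2-C_M\sqrt\delta .
\]
The second block contributes at least $E|\tv-p_r|^2/(2\Lambda)-C_M\sqrt\delta$. As $p_r$ is $\F_T^b$-measurable and $E[\tv|\F_T^b]=\nabla\phi_\Lambda(\zeta)$,
\[
E|\tv-p_r|^2\ge E|\tv-\nabla\phi_\Lambda(\zeta)|^2 .
\]
Add the three parts, let $\delta\to0$ and use \eqref{E:dual}. This proves \eqref{E:lower}.

\medskip
\noindent\emph{Proof of \eqref{E:half}.} Let $\theta_t=-ny_t$ on $[0,r]$, and $\theta_t=(\tv-p_r)/(\Lambda\delta)$ on $(r,T]$. On $[0,r]$ the pair $(y,p)$ is independent of $\tv$, and
\[
y_t=z_t-n\int_0^te^{-n(t-u)}z_u\,du,\qquad y_t^*\le2z_t^*,\qquad nE[y_ty_t^\top]=\frac{1-e^{-2nt}}2\,\Sigma .
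\]
We need a bound on $p$ that is uniform in $n$. The deterministic function $\bar\lambda_t=n\int_t^re^{-n(u-t)}\lambda_u\,du$ satisfies $\|\bar\lambda_t\|\le\Lambda$ and $d(\bar\lambda_ty_t)=-n\lambda_ty_t\,dt+\bar\lambda_t\,dz_t$. Therefore
\[
\int_0^t\lambda_u\,dy_u=\bar\lambda_ty_t+\int_0^t(\lambda_u-\bar\lambda_u)\,dz_u .
\]
By Doob's inequality, \eqref{E:growth} and Gronwall's lemma, $\|y_r^*+p_r^*\|_2$ is bounded uniformly in $n$ and $\delta$.

The expected profit on $[0,r]$ is $nE\int_0^rp_t\cdot y_t\,dt$. By It\^o's formula for $p_t\cdot y_t$, it equals
\[
-E[p_r\cdot y_r]+E\int_0^ra_t\cdot y_t\,dt+\int_0^r\tr\big(\lambda_t(\Sigma-nE[y_ty_t^\top])\big)\,dt .
\]
As $n\to\infty$ the first two terms are $O(n^{-1/2})$, and the third tends to $\frac12\int_0^r\tr(\lambda_t\Sigma)\,dt$. By independence $E|\tv-p_r|^2\ge\sigma_v^2$. So by Lemma~\ref{L:block} the final block earns at least $\sigma_v^2/(2\Lambda)-C_M\sqrt\delta$, with $M$ independent of $n$ and $\delta$. Let $n\to\infty$ and then $\delta\to0$. $\square$

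\section{Appendix 2.\\ Construction of the pricing rule.}

We prove Proposition~\ref{P:rule}. Fix times $t_1=(1-\alpha)T<t_2<t_3<T$. The price will be the sum of a base price, a fee that vanishes after $t_2$, and a rebate term on $[t_2,t_3]$. The constants $c$, $x_0$, $q$, $r_0$, $n$ and $\delta$ below are chosen in this order.

\medskip
\noindent\emph{Step 1: The base price.} Put $c=\alpha K/2$ and
\[
\psi(x)=(1-\alpha)\phi_K(x)+\frac{\alpha K}4|x|^2,\qquad U(t,x)=E\,\psi(x+z_T-z_t).
\]
The function $\psi$ is strongly convex, so $\nabla\psi^*$ is Lipschitz. Also $\psi^*(v)\le(1-\alpha)\phi_K^*(v)+\alpha|v|^2/K$. By \eqref{E:dual},
\begin{equation}\label{E:Iprime}
I':=E\psi(z_T)+E\psi^*(\tv)\le I_K+C\alpha .
\end{equation}
For $t<T$ the function $U$ is smooth, with
\[
\partial_tU+\tfrac12\tr(\Sigma\nabla^2U)=0,\qquad c\,\Id\le\nabla^2U\le(K-c)\,\Id .
\]
Since $\nabla^2\psi$ is bounded, $\partial_tU$ and $\nabla\partial_tU$ are bounded on $[0,t_2]\times\R^d$. Both $U$ and $\nabla U$ are continuous up to time $T$. Under every strategy, It\^o's formula gives
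\begin{equation}\label{E:base}
dU(t,y_t)=\nabla U(t,y_t)\cdot dy_t,\qquad d\nabla U(t,y_t)=\nabla^2U(t,y_t)\,dy_t .
\end{equation}

\medskip
\noindent\emph{Step 2: A way to pay a rebate.} Let $y^1$ be the first coordinate of $y$. For $t\in[t_2,t_3]$ put
\[
\xi_t=\int_{t_2}^t(t_3-u)\,dy_u^1=(t_3-t)(y_t^1-y_{t_2}^1)+\int_{t_2}^t(y^1_u-y^1_{t_2})\,du .
\]
Choose $x_0>0$ with $\W(|\xi_{t_3}|>x_0)\le\alpha/2$. Let
\[
f(x)=\big((|x|-x_0)^+\big)^2,\qquad F(t,x)=Ef\Big(x+\int_t^{t_3}(t_3-u)\,dz_u^1\Big),
\]
and $F_0=F(t_2,0)>0$. The function $F$ is even in $x$, and $0\le F_{xx}\le2$ for $t<t_3$. Hence $|F_x(t,x)|\le2|x|$. Define
\[
\omega_t=\frac{(t_3-t)\,F_x(t,\xi_t)}{F_0}\quad\text{on }[t_2,t_3],\qquad\omega_t=0\quad\text{elsewhere}.
\]
This process is continuous, because it vanishes at $t_2$ and at $t_3$. We have $\partial_tF+\frac12\Sigma_{11}(t_3-t)^2F_{xx}=0$. So under every strategy,
\begin{equation}\label{E:domega}
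F_0\,d\omega_t=(t_3-t)^2F_{xx}(t,\xi_t)\,dy_t^1-F_x(t,\xi_t)\,dt\quad\text{on }[t_2,t_3],
\end{equation}
and
\begin{equation}\label{E:rebate}
\int_0^T\omega_t\,dy_t^1=\frac{f(\xi_{t_3})}{F_0}-1 .
\end{equation}
Choose $q\in(0,\alpha]$ with $10\,qT^2\le cF_0$.

\medskip
\noindent\emph{Step 3: The fee.} Choose $r_0\in(0,\alpha]$ with $2K^2r_0^2\le cq$. Let $j(x)=\iota(|x|)$, where $\iota(0)=\iota'(0)=0$ and $\iota''$ is smooth and nondecreasing, equal to $\Lambda$ on $[0,r_0]$ and to $K$ on $[2r_0,\infty)$. Then $j$ is smooth with bounded third derivatives, $\nabla^2j(x)=\Lambda\,\Id$ for $|x|\le r_0$, and
\begin{equation}\label{E:j}
\Lambda\,\Id\le\nabla^2j\le K\,\Id,\qquad|\nabla j(x)-Kx|\le2Kr_0 .
\end{equation}
When $K=\Lambda$, this is simply $j(x)=\Lambda|x|^2/2$.

For $n\ge1$ and $t\le t_2$ define
\begin{align*}
\bar y_t&=n\int_0^te^{-n(t-u)}y_u\,du,\qquad\eta_t=y_t-\bar y_t,\\
w_t&=\nabla U(t,\bar y_t)+\nabla j(\eta_t)-\nabla U(t,y_t),\\
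A_t&=U(t,\bar y_t)+\nabla U(t,\bar y_t)\cdot\eta_t+j(\eta_t)-U(t,y_t).
\end{align*}
The Hessians of $j$ and $U$ lie between $0$ and $K\,\Id$, so
\begin{equation}\label{E:small}
|w_t|\le K|\eta_t|,\qquad|A_t|\le\tfrac K2|\eta_t|^2 .
\end{equation}
By Taylor's formula and \eqref{E:j},
\begin{equation}\label{E:Alower}
A_t\ge j(\eta_t)-\tfrac{K-c}2|\eta_t|^2\ge\tfrac c2|\eta_t|^2-2Kr_0|\eta_t|\ge-\frac{2K^2r_0^2}c\ge-q .
\end{equation}
Since $d\bar y_t=n\eta_t\,dt$, It\^o's formula and \eqref{E:base} give, under every strategy,
\begin{equation}\label{E:dA}
dA_t=w_t\cdot dy_t+g_t\,dt,\qquad A_0=0,
\end{equation}
where
\begin{multline*}
g_t=\partial_tU(t,\bar y_t)+\nabla\partial_tU(t,\bar y_t)\cdot\eta_t+\tfrac12\tr\big(\Sigma\nabla^2j(\eta_t)\big)\\
+n\,\eta_t\cdot\big(\nabla^2U(t,\bar y_t)\eta_t-\nabla j(\eta_t)\big).
\end{multline*}
The first three terms are bounded by a constant times $1+|\eta_t|$. The last is at most $n(2Kr_0|\eta_t|-c|\eta_t|^2)$. Hence there is a constant $G>0$, depending on $n$, such that $g_t\le G$ for all $t\le t_2$ and all paths. Put
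\begin{gather*}
\delta=\min(t_2-t_1,\,q/G),\qquad\tau=t_1\wedge\inf\Big\{t:\int_0^tg_u\,du\ge q\Big\},\\
\chi_t=\Big(1-\frac{(t-\tau)^+}\delta\Big)^+ .
\end{gather*}
The fee is $\chi_tw_t$. It is fully in force until $\tau$ and is zero from time $\tau+\delta\le t_2$ on. By \eqref{E:dA} and integration by parts,
\begin{equation}\label{E:N}
N:=\int_0^{t_2}\chi_tw_t\cdot dy_t=\frac1\delta\int_\tau^{\tau+\delta}A_t\,dt-\int_0^\tau g_t\,dt-\int_\tau^{\tau+\delta}\chi_tg_t\,dt .
\end{equation}
The right side defines $N$ for every continuous path. Each of its three terms, taken with its sign, is at least $-q$, by \eqref{E:Alower} and the definitions of $\tau$ and $\delta$. Thus on every path
\begin{equation}\label{E:Nlower}
N\ge-3q .
\end{equation}

Consider the sets of paths
\[
\Gamma_0=\{\tau=t_1,\ \eta_{t_1}^*\le r_0,\ N\le q\},\qquad\Gamma=\Gamma_0\cap\{|\xi_{t_3}|\le x_0\}.
\]
They are determined by the path up to $t_2$ and $t_3$ respectively. For every continuous path starting at $0$, we have $\eta_{t_2}^*\le2y_T^*$ and $\eta^*_{t_2}\to0$ as $n\to\infty$. So $\eta^*_{t_2}\to0$ in $L^2(\W)$. By \eqref{E:small}, \eqref{E:dA} and Doob's inequality,
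\[
\sup_{t\le t_2}\Big|\int_0^tg_u\,du\Big|\to0\quad\text{in }L^1(\W).
\]
By the It\^o isometry and $|\chi_tw_t|\le K|\eta_t|$, also $N\to0$ in $L^2(\W)$, whatever the value of $\delta$. We fix $n$ so large that $\W(\Gamma_0)\ge1-\alpha/2$. Then
\begin{equation}\label{E:Gamma}
\W(\Gamma)\ge1-\alpha\ge\tfrac12 .
\end{equation}

\medskip
\noindent\emph{Step 4: The rule.} The rebate is $R=(4q+N)1_{\Gamma_0}$. It is known at time $t_2$, and $0\le R\le5q$ by \eqref{E:Nlower}. With $e_1$ the first unit vector, define
\begin{equation}\label{E:rule}
p_t=\nabla U(t,y_t)+\chi_tw_t+R\,\omega_t\,e_1 .
\end{equation}
By It\^o's formula this has the form \eqref{E:price}. On $[0,t_2]$,
\begin{equation}\label{E:lambda}
\lambda_t=(1-\chi_t)\nabla^2U(t,y_t)+\chi_t\nabla^2j(\eta_t),
\end{equation}
and, with $\dot\chi$ the time derivative of $\chi$,
\[
a_t=\dot\chi_tw_t+\chi_t\Big[\nabla\partial_tU(t,\bar y_t)+n\big(\nabla^2U(t,\bar y_t)-\nabla^2j(\eta_t)\big)\eta_t+\tfrac12\nabla\tr(\Sigma\nabla^2j)(\eta_t)\Big].
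\]
On $(t_2,t_3)$, by \eqref{E:domega},
\[
\lambda_t=\nabla^2U(t,y_t)+\frac{R\,(t_3-t)^2F_{xx}(t,\xi_t)}{F_0}\,e_1e_1^\top,\qquad a_t=-\frac{R\,F_x(t,\xi_t)}{F_0}\,e_1 .
\]
The coefficient of $e_1e_1^\top$ lies in $[0,c]$ by the choice of $q$. On $[t_3,T)$ we have $\lambda_t=\nabla^2U(t,y_t)$ and $a_t=0$. In all cases $\lambda_t$ is symmetric with $0\le\lambda_t\le K\,\Id$, and $|a_t|$ is bounded by a constant times $1+y_t^*$. So \eqref{E:rule} is a $K$-capped pricing rule.

\medskip
\noindent\emph{Step 5: The insider's profit.} By \eqref{E:JI}, \eqref{E:base}, \eqref{E:rebate} and \eqref{E:N}, every strategy has
\[
J^I=E[\tv\cdot y_T-\psi(y_T)]+E\psi(z_T)+E[R-N]-\frac{E[Rf(\xi_{t_3})]}{F_0}.
\]
We have $\tv\cdot y_T-\psi(y_T)\le\psi^*(\tv)$, with equality when $y_T=\nabla\psi^*(\tv)$. On $\Gamma_0$ we have $R-N=4q$, and off $\Gamma_0$ we have $R-N\le3q$ by \eqref{E:Nlower}. Finally $Rf(\xi_{t_3})\ge0$, with equality on $\Gamma$. Therefore
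\begin{equation}\label{E:verify}
J^I\le I'+4q-q\,P(y\notin\Gamma_0),
\end{equation}
and $J^I=I'+4q$ for any strategy under which
\begin{equation}\label{E:target}
y\in\Gamma\quad\text{and}\quad y_T=\nabla\psi^*(\tv)\qquad\text{a.s.}
\end{equation}

\medskip
\noindent\emph{Step 6: A strategy satisfying \eqref{E:target}.} We first work with paths on $[0,t_3]$. Let $(\tv,b)$ be as in \eqref{E:bridge}, for the cap $K$. Let $b'$ be independent of $(\tv,b)$, with law $\W(\,\cdot\,|\,\Gamma)$. Set
\[
\hat y=b\ \text{ if }b\in\Gamma,\qquad\hat y=b'\ \text{ otherwise}.
\]
The law $Q$ of $(\tv,\hat y)$ has marginals $\nu$ and $\W(\,\cdot\,|\,\Gamma)$. If $Q^0$ is the law of $(\tv,b)$, then by \eqref{E:Gamma}
\[
Q\le Q^0+2\,\nu\otimes\W .
\]
Given $(\tv,\zeta)$, the process $b$ is a Brownian bridge that reaches $\zeta$ at time $T>t_3$. The relative entropy of its law on $[0,t_3]$ with respect to $\W$ is at most a constant times $1+|\zeta|^2$. By convexity of the entropy, $Q^0$ has finite entropy with respect to $\nu\otimes\W$. By the last display, so has $Q$.

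We now use Girsanov's theorem under finite entropy (F\"ollmer (1985); for general reference measures, L\'eonard (2012)). For a law $Q$ of finite entropy with respect to $\nu\otimes\W$, it states that the coordinate pair $(\tv,y)$ satisfies $y_t=\int_0^t\theta_u\,du+z_t$. Here $\theta$ is progressively measurable and $z$ is a $Q$-Brownian motion with covariance $\Sigma$, both in the filtration of $(\tv,y)$, and $E_Q\int_0^{t_3}|\theta_t|^2dt<\infty$.

Extend $z$ to $[0,T]$ by independent increments, and put
\[
\theta_t=\frac{\nabla\psi^*(\tv)-y_t}{T-t},\qquad t_3<t<T .
\]
Both $y_{t_3}$ and $\nabla\psi^*(\tv)$ are square-integrable, so \eqref{E:adm} holds. This strategy satisfies \eqref{E:target}.

Consequently $I(p)=I'+4q$, and this value is attained. With \eqref{E:Iprime} and $q\le\alpha$, this proves (a). By \eqref{E:verify}, every optimal strategy has $y\in\Gamma_0$ a.s. On $\Gamma_0$ we have $\chi_t=1$ and $|\eta_t|\le r_0$ for $t\le t_1$. So \eqref{E:lambda} gives $\lambda_t=\Lambda\,\Id$, which proves (b).

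\medskip
\noindent\emph{Step 7: The price is almost fair.} Consider the strategy of Step 6 and a time $t\le t_1$. We have $\nabla U(t,x)=(1-\alpha)H_K(t,x)+\alpha Kx/2$ and $|w_t|\le Kr_0\le K\alpha$. The law of $y$ on $[0,t_3]$ is at most $2\W$. Hence
\[
E|p_t-H_K(t,y_t)|\le C\alpha .
\]
Let $\vartheta$ be a Borel function of the path on $[0,t]$, with values in the unit ball of $\R^d$. By \eqref{E:bfacts},
\[
E\big[(\tv-H_K(t,b_t))\cdot\vartheta(b)\big]=0 .
\]
Replacing $b$ by $\hat y$ changes the integrand only on $\{b\notin\Gamma\}$, an event of probability at most $\alpha$. Both integrands have $L^2$ norm at most $C$. By the Cauchy--Schwarz inequality,
\[
E\big[(\tv-H_K(t,y_t))\cdot\vartheta(y)\big]\le C\sqrt\alpha .
\]
Take for $\vartheta(y)$ the unit vector in the direction of $m_t-H_K(t,y_t)$. This gives $E|m_t-H_K(t,y_t)|\le C\sqrt\alpha$, and (c) follows. $\square$

\end{document}
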